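# A short proof of the local limit theorem for marginal quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang, McKeague and Qian found the non-regular limiting distribution, under local alternatives, of the t-statistic of the best single predictor in marginal quantile regression. We give a short, self-contained proof under their assumptions. These include a fixed number of bounded predictors, finitely many quantile levels, a bounded conditional density with bounded derivative, and non-degeneracy and identifiability conditions. One expansion, which needs only a mean and a variance, treats the population fit, the sample fit and the selection of the predictor together. No empirical process theory or existing limit theorem for regression quantiles is used. The standard error may be based on any consistent estimator of the Hessian, and we prove this consistency for kernels of bounded variation. The same expansion gives consistency of the adaptive bootstrap when its drift term is centred at the population index, which covers the version used to calibrate the test.

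*Keywords*: Bootstrap; Convexity; Local alternatives; Marginal regression; Post-selection inference; Quantile regression

## 1. Introduction

Let $Y$ be a real response and let $X=(X_1,\ldots,X_p)^{\mathrm T}$ be a vector of predictors, with $p$ fixed. To decide whether any predictor affects a conditional quantile of $Y$, Wang *et al.* (2018) fitted $p$ simple quantile regressions, kept the one with the smallest loss and Studentized its slope. Their theorem 1 gives the limiting distribution of this statistic under local alternatives, jointly over finitely many quantile levels. Their theorem 2 builds on it to justify a bootstrap calibration.

The test extends the least squares procedure of McKeague and Qian (2015). Later, Tang *et al.* (2018) allowed for preselected covariates, and Tang *et al.* (2022) studied a maximum score statistic in high dimensional quantile regression. Those papers concern other statistics, and the only proof of the theorem that we know is the original one.

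That proof rests on four lemmas, established in a supplement. According to the article, on which we base our comparison, it draws on the following tools:

- the asymptotic theory of Angrist *et al.* (2006) for misspecified regression quantiles;
- an adaptation of their analysis of misspecification bias;
- an empirical process expansion of the loss;
- the consistency theorem of Powell (1991) for the standard error.

The bootstrap requires a further argument with Donsker classes, following Kosorok (2008).

Three observations make these tools unnecessary.

(a) Each marginal loss can be expanded about the minimizer in the *limiting* model. When the signal is local, this centre is the same horizontal line for all predictors. The minimum losses can then be compared directly, and the misspecification bias comes from the mean of the score.

(b) The expansion needs only that averages are unbiased and have variance of order at most $1/n$. The population, empirical and bootstrap distributions all have this property, so one lemma serves for all three.

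(c) Rescaling a kernel does not change its total variation. One inequality for monotone functions therefore handles both matrices in the sandwich variance estimator.

The underlying techniques are classical. Locating the minimizer of a convex function from a quadratic approximation is the method of Pollard (1991) and Hjort and Pollard (1993). The latter also treated misspecified median regression and is the closest antecedent of our lemma 2. The identity for the check loss is that of Knight (1998). Quadratic approximations to the drop in loss underlie the tests of Koenker and Machado (1999), and Bose and Chatterjee (2003) applied convexity to the bootstrap. The use of bounded variation in kernel estimation goes back to Nadaraya (1965); see Kato (2012) for a finer study of Powell's estimator. Our contribution is the arrangement (a)–(c). We prove every step that we borrow, so the only limit theorems quoted are the Lindeberg central limit theorem, Slutsky's lemma and the continuous mapping theorem.

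Section 2 gives the setting and the results, and Section 3 comments on their scope. The proofs are in Appendix A.

## 2. Setting and results

### 2.1. Marginal quantile regression

Let $\mathcal T\subset(0,1)$ be finite. Most quantities below depend on $\tau\in\mathcal T$, and we show this only when needed. Put
$$Z_k=(1,X_k)^{\mathrm T},\qquad \psi(u)=\tau-I(u<0),\qquad \rho(u)=u\,\psi(u).$$
For a distribution $Q$ of $(X,Y)$, write $Qg=\int g\,\mathrm dQ$ and define
$$L_k(\gamma,Q)=Q[\rho(Y-Z_k^{\mathrm T}\gamma)-\rho(Y)],\qquad \gamma\in\mathbb R^2 .$$
Let $\gamma_k(Q)$ be a minimizer of this convex function, $\theta_k(Q)$ its second co-ordinate and $\ell_k(Q)$ the minimum value. The selected index and slope are
$$k(Q)=\arg\min_k \ell_k(Q),\qquad \theta(Q)=\theta_{k(Q)}(Q).$$
To make these definitions unambiguous, ties between indices go to the smallest index, and predictors that are affine functions of each other are given the same fitted line. Any measurable choice of minimizers is otherwise allowed.

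The data are $n$ independent draws from a distribution $P_n$. Their empirical distribution is $\mathbb P_n$, and $\mathbb G_n=n^{1/2}(\mathbb P_n-P_n)$. Write
$$\hat k_n=k(\mathbb P_n),\qquad \hat\theta_n=\theta(\mathbb P_n),\qquad \bar k_n=k(P_n),\qquad \theta_n=\theta(P_n).$$
With residuals $\hat r_k=Y-Z_k^{\mathrm T}\gamma_k(\mathbb P_n)$, the sandwich variance estimator is
$$\hat\sigma_k^2=\hat a_k^{\mathrm T}\,\mathbb P_n[\psi^2(\hat r_k)Z_kZ_k^{\mathrm T}]\,\hat a_k,\qquad \hat a_k^{\mathrm T}=(0,1)\hat J_k^{-1},\qquad \hat J_k=h_n^{-1}\mathbb P_n[\mathcal K(\hat r_k/h_n)Z_kZ_k^{\mathrm T}],$$
where $h_n\to0$ and $n^{1/2}h_n\to\infty$. Wang *et al.* (2018) left the kernel $\mathcal K$ unspecified and took the consistency of $\hat J_k$ from Powell (1991). We prove it for any integrable $\mathcal K$ of bounded variation with $\int\mathcal K=1$, such as the uniform, Epanechnikov or Gaussian kernel. Theorem 1 also covers every other consistent choice of $\hat J_k$.

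The test statistic and its centred version are
$$T_n=n^{1/2}\hat\theta_n/\hat\sigma_{\hat k_n},\qquad R_n=n^{1/2}(\hat\theta_n-\theta_n)/\hat\sigma_{\hat k_n}.$$

### 2.2. Local model

Under $P_n$, for each $\tau\in\mathcal T$,
$$Y=\alpha_0(\tau)+X^{\mathrm T}\{\beta_0(\tau)+n^{-1/2}b_0(\tau)\}+\epsilon(\tau).\tag{1}$$
Here $\epsilon(\tau)$ has conditional $\tau$th quantile 0 given $X$, and the law of $(X,\epsilon(\tau))$ does not depend on $n$. Deleting the term in $n^{-1/2}$ gives the limiting distribution $P_0$, and we put $k_0=k(P_0)$. For $n\geqslant0$, let $F_n(\cdot|X)$ and $f_n(\cdot|X)$ be the conditional distribution function and density of $Y$ under $P_n$.

### 2.3. Limiting behaviour under the local model

The following conditions are those of Wang *et al.* (2018), less a requirement that the coefficients lie inside compact sets. Write $\eta_k=Z_k\psi\{Y-Z_k^{\mathrm T}\gamma_k(P_n)\}$.

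*Assumption 1.* Model (1) holds.

*Assumption 2.* The minimizer $\gamma_k(P_n)$ is unique for all $n\geqslant1$, $k$ and $\tau$.

*Assumption 3.* The support of $X$ is compact.

*Assumption 4.* The conditional density of $Y$ and its first derivative are bounded, uniformly over the support of $X$.

*Assumption 5.* For all $k$ and $\tau$, the limits
$$J_k=\lim_{n\to\infty}E[f_n\{Z_k^{\mathrm T}\gamma_k(P_n)|X\}Z_kZ_k^{\mathrm T}],\qquad \Omega_k=\lim_{n\to\infty}P_n[\eta_k\eta_k^{\mathrm T}]$$
exist and are positive definite.

Let $M=(M_k(\tau))_{k,\tau}$ be a centred, jointly Gaussian family of vectors in $\mathbb R^2$ with
$$E[M_j(\tau)M_k(\tau')^{\mathrm T}]=\lim_{n\to\infty}P_n[\eta_j(\tau)\eta_k(\tau')^{\mathrm T}].$$
The proof shows that these limits exist. With $f_\epsilon$ the conditional density of $\epsilon(\tau)$, define
$$a_k^{\mathrm T}=(0,1)J_k^{-1},\qquad \sigma_k^2=a_k^{\mathrm T}\Omega_ka_k,\qquad B_k=E[f_\epsilon(0|X)XZ_k^{\mathrm T}],\qquad d_k=B_k^{\mathrm T}b_0 .$$

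**Theorem 1** (Wang *et al.*, 2018). Let assumptions 1–5 hold. For each $\tau\in\mathcal T$, suppose that $k_0$ is the only minimizer of $\ell_k(P_0)$ if $\beta_0\neq0$, and that $\bar k_n$ converges to an index $\kappa$ if $\beta_0=0$ and $b_0\ne0$. Let $\hat J_k$ be the estimator of Section 2.1 with a kernel of bounded variation, or any other consistent estimator of $J_k$. Then, jointly over $\tau\in\mathcal T$,
$$R_n(\tau)\xrightarrow{\mathrm d}\Phi_\tau(M)=\begin{cases}a_{k_0}^{\mathrm T}M_{k_0}/\sigma_{k_0}&\text{if }\beta_0(\tau)\ne0,\\[4pt] \{a_K^{\mathrm T}(M_K+d_K)-a_\kappa^{\mathrm T}d_\kappa\}/\sigma_K&\text{if }\beta_0(\tau)=0,\end{cases}\tag{2}$$
where
$$K=\arg\max_k q_k(M),\qquad q_k(M)=(M_k+d_k)^{\mathrm T}J_k^{-1}(M_k+d_k).\tag{3}$$
If $\beta_0=b_0=0$, every $d_k$ vanishes and $\kappa$ is arbitrary.

To recover the original display, let $(\pi_k,\mu_k)$ be the first row of $J_k$ and put $V_k=\det J_k$, so that $a_k^{\mathrm T}=(-\mu_k,\pi_k)/V_k$. When $\beta_0=0$, we have $a_k^{\mathrm T}d_k=\mathbf C_k^{\mathrm T}b_0/V_k$, where $\mathbf C_k=B_k(-\mu_k,\pi_k)^{\mathrm T}$ is the vector of that name in Wang *et al.* (2018). Our $M_k$ is their pair $(M_k,M_{p+k})^{\mathrm T}$.

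### 2.4. Adaptive bootstrap

Let $\mathbb P_n^*$ be the empirical distribution of $n$ draws with replacement from the data. Put
$$\mathbb G_n^*=n^{1/2}(\mathbb P_n^*-\mathbb P_n),\qquad \hat\theta_n^*=\theta(\mathbb P_n^*),\qquad \hat\sigma_*=\hat\sigma_{k(\mathbb P_n^*)},\qquad T_n^*=n^{1/2}\hat\theta_n^*/\hat\sigma_*,$$
$$M_k^*=\mathbb G_n^*[Z_k\psi(\hat r_{\hat k_n})],\qquad \hat B_k=h_n^{-1}\mathbb P_n[\mathcal K(\hat r_k/h_n)XZ_k^{\mathrm T}].$$
Define $\mathbb V_n^*$ by the second line of equation (2) and by equation (3), with $(M_k,J_k,a_k,d_k,\sigma_k,\kappa)$ replaced by $(M_k^*,\hat J_k,\hat a_k,\hat B_k^{\mathrm T}b_0,\hat\sigma_k,\bar k_n)$. For a threshold $\lambda_n$, the adaptive bootstrap statistic is
$$R_n^*=\begin{cases}n^{1/2}(\hat\theta_n^*-\hat\theta_n)/\hat\sigma_*&\text{if }\max(|T_n|,|T_n^*|)>\lambda_n,\\ \mathbb V_n^*&\text{otherwise.}\end{cases}$$

The centring index $\bar k_n$ is the one in the process $\mathcal V_n$ of Wang *et al.* (2018), section 2.4. Their expression (13) prints an empirical index in its place, which equals $\hat k_n$ at the true $b_0$. The two versions coincide when $b_0=0$, the value used to calibrate the test. Remark 2 in Appendix A shows that the version with $\hat k_n$ can be inconsistent when $b_0\neq0$.

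**Theorem 2.** Let the conditions of theorem 1 hold, with $\hat J_k$ and $\hat B_k$ based on a kernel of bounded variation. Suppose that $\lambda_n(\tau)\to\infty$ and $\lambda_n(\tau)=o(n^{1/2})$ for each $\tau$. Then the conditional law of $(R_n^*(\tau))_{\tau\in\mathcal T}$ given the data converges weakly, in probability, to the law of $(\Phi_\tau(M))_{\tau\in\mathcal T}$.

## 3. Discussion

The two regimes of theorem 1 share one expansion and differ only in which of its terms selects the predictor. If $\beta_0\ne0$, the losses at the centres decide, and the selection is asymptotically deterministic. If $\beta_0=0$, those losses are exactly equal, so the decision passes to the random terms of order $1/n$. These are the quadratic forms (3).

The dependence of $P_n$ on $n$ enters only through expression (4) below. The conditional error law may therefore change with $n$, provided that expression (4) holds, the bounds of assumption 4 are uniform in $n\geqslant 0$ and $f_\epsilon$ is read as the limiting density. The argument needs $p$ to be fixed and $\mathcal T$ to be finite.

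## Appendix A

### A.1. Proof of theorem 1

Lemma 1 identifies the centres, lemma 2 gives the expansion and lemma 3 deals with the standard error. The letter $C$ denotes constants that do not depend on $n$.

Model (1) gives $F_n(y|X)=F_0(y-n^{-1/2}X^{\mathrm T}b_0|X)$. Hence, by assumptions 3 and 4,
$$\sup|F_n-F_0|=O(n^{-1/2}),\qquad \sup|f_n-f_0|\to0,\qquad F_n(\alpha_0+X^{\mathrm T}\beta_0+n^{-1/2}X^{\mathrm T}b_0\,|X)=\tau.\tag{4}$$
For $n\geqslant0$, the function $L_k(\cdot,P_n)$ has gradient $E[Z_k\{F_n(Z_k^{\mathrm T}\gamma|X)-\tau\}]$ and Hessian $E[f_n(Z_k^{\mathrm T}\gamma|X)Z_kZ_k^{\mathrm T}]$. In particular,
$$\sup_\gamma|\nabla L_k(\gamma,P_n)-\nabla L_k(\gamma,P_0)|=O(n^{-1/2}).\tag{5}$$

We use the following *circle principle* twice. If a convex function on $\mathbb R^2$ is larger at every point of a circle than at its centre, then it attains its minimum, and all its minimizers are inside the circle. Indeed, along each ray from the centre the function increases beyond the circle.

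**Lemma 1.** The function $L_k(\cdot,P_0)$ has a unique minimizer $c_k$, and $\gamma_k(P_n)\to c_k$. Thus $J_k=E[f_0(Z_k^{\mathrm T}c_k|X)Z_kZ_k^{\mathrm T}]$. If $\beta_0=0$, then $c_k=(\alpha_0,0)^{\mathrm T}$.

*Proof.* The Hessian of $L_k(\cdot,P_n)$ is Lipschitz, uniformly in $n$, and its value at the minimizer $\gamma_k(P_n)$ tends to the positive definite matrix $J_k$. Fix any small $\delta>0$. For large $n$, the values of $L_k(\cdot,P_n)$ on the circle of radius $\delta$ about $\gamma_k(P_n)$ therefore exceed its value at the centre by at least $\delta^2/C$. By equation (5), the circle principle applies to $L_k(\cdot,P_0)$ on this circle for all large $n$. So $L_k(\cdot,P_0)$ has a minimizer and, since $\delta$ is arbitrary, every minimizer is the limit of $\gamma_k(P_n)$.

The formula for $J_k$ follows from expression (4). If $\beta_0=0$, then $F_0(\alpha_0|X)=\tau$, so the gradient of $L_k(\cdot,P_0)$ vanishes at $(\alpha_0,0)^{\mathrm T}$. ∎

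Define
$$r_k=Y-Z_k^{\mathrm T}c_k,\qquad \xi_k=Z_k\psi(r_k),\qquad S_k(Q)=n^{1/2}Q\xi_k .$$
From now on $Q$ stands for any one of $P_n$, $\mathbb P_n$ and $\mathbb P_n^*$, and probabilities refer to the data and the resampling together. In all three cases, every bounded non-random function $g$ satisfies
$$E[Qg]=P_ng,\qquad \operatorname{var}(Qg)\leqslant 2n^{-1}P_ng^2.\tag{6}$$
For $\mathbb P_n^*$ this follows by conditioning on the data. For $Q=P_n$ nothing is random, and $o_p(1)$ means $o(1)$.

**Lemma 2.** We have $S_k(Q)=O_p(1)$ and
$$n^{1/2}\{\gamma_k(Q)-c_k\}=J_k^{-1}S_k(Q)+o_p(1),\tag{7}$$
$$2n\{L_k(c_k,Q)-\ell_k(Q)\}=S_k(Q)^{\mathrm T}J_k^{-1}S_k(Q)+o_p(1).\tag{8}$$

*Proof.* Drop the index $k$ and write $S=S(Q)$. Since $P_n\xi=-\nabla L(c,P_n)$ and $\nabla L(c,P_0)=0$, expressions (5) and (6) give $S=O_p(1)$. Integrating the derivative of $s\mapsto\rho(r-s)$ gives Knight's identity, in the form
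$$n\{L(c+n^{-1/2}u,Q)-L(c,Q)\}=-u^{\mathrm T}S+nQg_u,\qquad g_u=\int_0^{n^{-1/2}Z^{\mathrm T}u}\{I(r<s)-I(r<0)\}\,\mathrm ds .$$
By assumption 4, expression (4) and lemma 1, the last term has mean
$$nP_ng_u=nE\int_0^{n^{-1/2}Z^{\mathrm T}u}\{F_n(Z^{\mathrm T}c+s|X)-F_n(Z^{\mathrm T}c|X)\}\,\mathrm ds\;\to\;\tfrac12u^{\mathrm T}Ju .$$
For $u$ and $v$ in a fixed disc about the origin,
$$|g_u-g_v|\leqslant Cn^{-1/2}|u-v|\,\chi,\qquad \chi=I(|r|\leqslant Cn^{-1/2}),$$
and $P_n\chi=O(n^{-1/2})$ because $r$ has a bounded density. Together with expression (6), this bound has two consequences.

(a) Taking $v=0$ gives $\operatorname{var}(nQg_u)=O(n^{-1/2})$. So $nQg_u\to\frac12u^{\mathrm T}Ju$ in probability for each $u$.

(b) On the disc, $u\mapsto nQg_u$ is Lipschitz with constant $Cn^{1/2}Q\chi=O_p(1)$.

Applying (a) on a fine finite grid and (b) between the grid points shows that the convergence is uniform on each fixed disc. Now put $u_0=J^{-1}S=O_p(1)$ and complete the square. Uniformly over $|u-u_0|\leqslant1$,
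$$n\{L(c+n^{-1/2}u,Q)-L(c,Q)\}=\tfrac12(u-u_0)^{\mathrm T}J(u-u_0)-\tfrac12S^{\mathrm T}J^{-1}S+o_p(1).$$
For each $\delta\in(0,1)$, the circle principle puts all minimizers within $\delta$ of $u_0$, with probability tending to 1. This is equation (7). Evaluating the last display at the minimizer gives equation (8). ∎

The scores are asymptotically Gaussian. Given $X$, the mean of $\psi_\tau(Y-s)\psi_{\tau'}(Y-t)$ is
$$\tau\tau'-\tau F_n(t|X)-\tau'F_n(s|X)+F_n\{\min(s,t)|X\}.$$
By expression (4) and lemma 1, the mixed second moments of the $\eta_k(\tau)$ and those of the $\xi_k(\tau)$ therefore converge, and to the same limits. The vector $\xi=(\xi_k(\tau))_{k,\tau}$ is bounded and $P_n\xi\to0$, so the Lindeberg theorem gives
$$\mathbb G_n\xi\xrightarrow{\mathrm d}M.\tag{9}$$

**Lemma 3.** If the functions $\phi_n:\mathbb R\to\mathbb R$ are uniformly bounded and have uniformly bounded total variation, then
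$$\mathbb P_n|\phi_n(\hat r_k)-\phi_n(r_k)|=O_p(n^{-1/2}).\tag{10}$$
Consequently $\hat J_k\to J_k$, $\hat\sigma_k\to\sigma_k$ and, when $\beta_0=0$, $\hat B_k\to B_k$, all in probability.

*Proof.* A function of bounded variation is a difference of two monotone functions, so we may take $\phi_n$ to be non-decreasing with values in $[0,1]$. Let $\delta=mn^{-1/2}$. By equation (7), $|\hat r_k-r_k|\leqslant\delta$ at all observations, with probability arbitrarily close to 1 if $m$ is large. On this event
$$|\phi_n(\hat r_k)-\phi_n(r_k)|\leqslant\phi_n(r_k+\delta)-\phi_n(r_k-\delta).$$
The right-hand side has mean at most $C\int\{\phi_n(t+\delta)-\phi_n(t-\delta)\}\,\mathrm dt\leqslant2C\delta$. Markov's inequality gives equation (10).

By expressions (6) and (10), for any bounded $w=w(X)$,
$$\mathbb P_n[w\,\phi_n(\hat r_k)]=P_n[w\,\phi_n(r_k)]+O_p(n^{-1/2}).$$
Taking $\phi_n=\psi^2$ shows that the middle matrix of the sandwich tends to $\Omega_k$. Taking $\phi_n=\mathcal K(\cdot/h_n)$, dividing by $h_n$ and using $n^{1/2}h_n\to\infty$ gives
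$$h_n^{-1}\mathbb P_n[w\,\mathcal K(\hat r_k/h_n)]=E\Big[w\int\mathcal K(t)f_n(Z_k^{\mathrm T}c_k+h_nt|X)\,\mathrm dt\Big]+o_p(1).$$
By dominated convergence, the expectation tends to $E[w\,f_0(Z_k^{\mathrm T}c_k|X)]$. Now let $w$ run through the entries of $Z_kZ_k^{\mathrm T}$ and $XZ_k^{\mathrm T}$. ∎

The kernel plays no other part in theorem 1, so any consistent $\hat J_k$ serves equally well.

*Completion of the proof.* We show that, for each $\tau$,
$$R_n(\tau)=\Phi_\tau(\mathbb G_n\xi)+o_p(1),\tag{11}$$
with $\Phi_\tau$ almost surely continuous at $M$. Since $\mathcal T$ is finite, joint convergence then follows from expression (9) and the continuous mapping theorem.

*Case 1: $\beta_0\ne0$.* By expressions (8) and (6),
$$\ell_k(Q)=L_k(c_k,Q)+o_p(1)=L_k(c_k,P_n)+o_p(1).$$
Every loss vanishes at $\gamma=0$, so equation (5) gives $L_k(c_k,P_n)\to\ell_k(P_0)$. As $k_0$ is unique, $k(Q)=k_0$ with probability tending to 1. Subtract equation (7) for $P_n$ from equation (7) for $\mathbb P_n$ to obtain
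$$n^{1/2}(\hat\theta_n-\theta_n)=a_{k_0}^{\mathrm T}\mathbb G_n\xi_{k_0}+o_p(1).$$
Lemma 3 now gives equation (11), and $\Phi_\tau$ is linear.

*Case 2: $\beta_0=0$.* Here $Z_k^{\mathrm T}c_k=\alpha_0$ for all $k$. By expression (4),
$$S_k(P_n)=n^{1/2}E[Z_k\{F_n(\alpha_0+n^{-1/2}X^{\mathrm T}b_0|X)-F_n(\alpha_0|X)\}]\to d_k,$$
and so $S_k(\mathbb P_n)=\mathbb G_n\xi_k+d_k+o(1)$. Equation (7), for $\mathbb P_n$ and for $P_n$, gives
$$n^{1/2}\theta_k(\mathbb P_n)=a_k^{\mathrm T}(\mathbb G_n\xi_k+d_k)+o_p(1),\qquad n^{1/2}\theta_n\to a_\kappa^{\mathrm T}d_\kappa .\tag{12}$$
If $b_0=0$, the second limit is 0 however $\bar k_n$ behaves. Since $L_k(c_k,\mathbb P_n)$ does not depend on $k$, equation (8) shows that
$$\hat k_n=\arg\max_k\{q_k(\mathbb G_n\xi)+o_p(1)\}.\tag{13}$$

It remains to exclude ties. No predictor is constant, by assumption 5. If $X_j$ and $X_k$ are affine functions of each other, then $\ell_j=\ell_k$ and $q_j(M)=q_k(M)$. The larger index is then never selected, and we discard it from all the maxima.

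For any remaining pair, $1$, $X_j$ and $X_k$ are linearly independent. As $\xi_k=Z_k\psi(Y-\alpha_0)$, we can write $M_j=(N_0,N_j)^{\mathrm T}$ and $M_k=(N_0,N_k)^{\mathrm T}$. The covariance matrix of $(N_0,N_j,N_k)$ is $\tau(1-\tau)$ times the second-moment matrix of $(1,X_j,X_k)$, so it is non-singular. Given $(N_0,N_j)$, the difference $q_k(M)-q_j(M)$ is a quadratic in $N_k$ with positive leading coefficient. It is therefore non-zero almost surely.

Thus the maximum in equation (3) is almost surely strict, and $\Phi_\tau$ is almost surely continuous at $M$. By expression (9), the gaps between the $q_k(\mathbb G_n\xi)$ have almost surely non-zero limits in distribution. So, with probability tending to 1, the $o_p(1)$ terms in equation (13) do not change the maximizer. Expression (12) and lemma 3 now give equation (11). ∎

*Remark 1.* When $\beta_0=0$, equation (8) with $Q=P_n$ shows that $\bar k_n$ maximizes $d_k^{\mathrm T}J_k^{-1}d_k+o(1)$. If $d_k^{\mathrm T}J_k^{-1}d_k$ has a unique maximizer, the convergence of $\bar k_n$ assumed in theorem 1 is automatic, and $\kappa$ is that maximizer.

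### A.2. Proof of theorem 2

Given the data, $\mathbb G_n^*\xi$ is a normalized sum of independent, centred and uniformly bounded vectors. By expression (6), their covariance matrix tends in probability to that of $M$. Apply the Lindeberg and continuous mapping theorems along subsequences on which this convergence is almost sure. It follows that $\mathbb G_n^*\xi$ and $(\Phi_\tau(\mathbb G_n^*\xi))_\tau$ converge in conditional law, in probability, to $M$ and $(\Phi_\tau(M))_\tau$. In particular, $\mathbb G_n^*\xi\to M$ in distribution unconditionally.

By Markov's inequality, a term that is $o_p(1)$ is also conditionally negligible, in probability. So it suffices to show that
$$R_n^*(\tau)=\Phi_\tau(\mathbb G_n^*\xi)+o_p(1).\tag{14}$$

*Case 1: $\beta_0\ne0$.* The slope of $c_{k_0}$ is non-zero. For $p=1$ it equals $\beta_0$. For $p>1$, a horizontal line is available to every predictor, so a zero slope would contradict the uniqueness of $k_0$.

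Thus $n^{-1/2}|T_n|$ has a positive limit in probability, and the first branch of $R_n^*$ is used with probability tending to 1. Case 1 of Appendix A.1 shows that $k(\mathbb P_n^*)=\hat k_n=k_0$ with probability tending to 1. Subtracting equation (7) for $\mathbb P_n$ from equation (7) for $\mathbb P_n^*$, and using lemma 3, gives equation (14).

*Case 2: $\beta_0=0$.* By lemmas 2 and 3, $T_n$ and $T_n^*$ are $O_p(1)$. Hence $R_n^*=\mathbb V_n^*$ with probability tending to 1. All the $r_j$ equal $Y-\alpha_0$, so $M_k^*-\mathbb G_n^*\xi_k$ has conditional mean square at most
$$C\max_j\mathbb P_n|\psi(\hat r_j)-\psi(r_j)|,$$
which is $o_p(1)$ by equation (10). Therefore $M_k^*=\mathbb G_n^*\xi_k+o_p(1)$.

The estimated coefficients in $\mathbb V_n^*$ are consistent by lemma 3. Moreover, either $\bar k_n=\kappa$ for large $n$, or $b_0=0$ and the centring term vanishes. The argument about ties in Appendix A.1 applies with $\mathbb G_n^*\xi$ in place of $\mathbb G_n\xi$, and equation (14) follows. ∎

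*Remark 2.* The centring index $\bar k_n$ in $\mathbb V_n^*$ cannot in general be replaced by $\hat k_n$. Take $\tau=\frac12$, two independent non-constant bounded predictors, an independent standard normal error, $\beta_0=0$ and $b_0=(1,0)^{\mathrm T}$. Then $\kappa=1$, $a_1^{\mathrm T}d_1=1$ and $a_2^{\mathrm T}d_2=0$. However, $P(\hat k_n=2)\to P(K=2)>0$, since $(N_0,N_1,N_2)$ has full support. On the event $\hat k_n=2$, the replacement raises $\mathbb V_n^*$ by at least $1/\max(\sigma_1,\sigma_2)+o_p(1)$, so the resulting bootstrap is inconsistent.
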